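# Which Shortest Path? Order-Optimal Latency with FIFO Caches in Information-Centric Grids under Homogeneous Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a large grid of independent caches, a request that searches only a shortest path to the server travels about the square of the distance to the nearest copy. A grid has many shortest paths, however, and we show that a good choice among them removes this loss. We consider $n$ nodes with equal caches and independent requests for equal-size contents, under any popularity distribution common to all users. There is either one central server or an independently and uniformly placed server for each content. Each content uses a fixed shortest-path tree, and each node runs a FIFO cache that admits passing contents with a fixed probability $q\le n^{-1/2}$. In expectation over a hash of the content names, or over the server positions, the latency (one plus the hop count) is within an absolute constant of that of the best uncoded scheme, even one that knows the popularities and all copy locations. With scattered servers the throughput is also order-optimal. With a central server, uniform popularity and caches holding a fraction $\rho\in[n^{-1/2},1/2]$ of the contents, the throughput has order $\rho/\log(1/\rho)$. This is optimal for shortest-path search, whereas paths that ignore the content name achieve $O(\rho^2)$.

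## I. Introduction

The simplest way to find a content in an information-centric network is to send the request toward the server and stop at the first cache that has it. This *path-wise discovery* needs no directory and no flooding. Its drawback is that the request may pass close to a copy without seeing it.

Azimdoost, Westphal and Sadjadpour [1] quantified this drawback on a wireless grid with a central server. If each cache holds a content independently with probability $\rho$, then in a large network path-wise discovery has latency of order $\rho^{-1}$ and throughput of order $\rho^2$. An expanding ring search, which finds the nearest copy, gives $\rho^{-1/2}$ and $\rho$.

Under independence it does not matter which shortest path is taken. When caches are filled by the deliveries themselves, the paths determine both where copies are left and who will find them. This raises three questions.

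1. Can the choice among shortest paths make path-wise discovery as fast as nearest-copy discovery?
2. Can ordinary caches reach the required placement without knowing the popularities?
3. How much throughput does the restriction to shortest paths cost?

We study these questions for independent requests with a common popularity distribution. Theorem 1 collects the lower bounds. Theorem 2 answers the first two questions affirmatively: a fixed forwarding rule, with FIFO caches and a small admission probability, has order-optimal expected latency among uncoded schemes, for every network size, cache size and popularity distribution. Theorem 3 shows that no throughput order is lost when servers are scattered at random. For a central server, it determines the best path-wise throughput order whenever the less popular half of the contents draws a constant share of the requests. The proofs treat the actual interacting caches, with no independence or characteristic-time approximation.

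Section II reviews earlier work, and Section III defines the model and the scheme. Section IV contains the theorems, Section V gives examples, and Section VI concludes. The lemmas are proved in the Appendix.

## II. Related Work

Gitzenis, Paschos and Tassiulas [2] found the scaling laws of offline replication on a grid. Their placement is computed from the popularities, with copy density proportional to the $2/3$ power of popularity, up to truncation. Requests are routed to the nearest copy. Our benchmark $H$ and Theorem 1(a) are their density relaxation, adapted to include servers. Related laws for random networks [3], [4] also use a placement phase and routing to known copies. We attain the benchmark with neither.

Jin et al. [5] analyze static random placement with search along the route. Their lower bound is the latency bound of Theorem 1(c), whose argument requires a user's route to be the same for all contents. Ioannidis and Yeh [6], [7] give adaptive algorithms for arbitrary graphs and show that path diversity can help greatly. Their factor $1-1/e$ applies to the cost *saved* by caching, so it gives no constant-factor bound on the latency that remains.

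The ingredients of our scheme have precedents. Probabilistic admission is standard [8]. Cohen and Shenker [9] showed that creating copies in proportion to search length gives the optimal equilibrium for uniformly random probing. Meyerson [10] opens facilities with probability proportional to distance. Per-object trees appear in [11], [12], hash-routing with detours in [13], and grid shortest-path trees that merge routes at every scale in [14].

For adversarial requests, access trees on meshes give logarithmic competitive ratios for congestion [15], and constant competitiveness with a constant memory blowup is impossible in general cache hierarchies [16]. To our knowledge, the laws of [2] have not previously been proved for an online scheme that knows neither popularities nor copy locations.

## III. Preliminaries

We write $f\preceq g$ if $f\le cg$ for an absolute constant $c$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are also absolute, and logarithms have base 2.

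### A. Network Model

The nodes form the grid $\{-N,\dots,N\}^2$, with $n=(2N+1)^2$, and communicate with their grid neighbors. There are $m$ contents of unit size. Each node can cache $C$ of them, where $1\le C\le m$.

Each node is a user that requests content $k$ at Poisson rate $\alpha_k$, independently of all other requests. Here $\alpha_1\ge\dots\ge\alpha_m>0$ and $\sum_k\alpha_k=1$. Requests are served instantaneously, so queueing is not modeled. All parameters may vary with $n$. Put
$$K=m/C,\qquad \delta=\sum_{k>m/2}\alpha_k .$$

Content $k$ is stored permanently, outside the cache, at a server node $s_k=(x_k,y_k)$.

- **Scenario 1 (central server):** $s_k=(0,0)$ for all $k$, as in [1].
- **Scenario 2 (scattered servers):** the $s_k$ are independent uniform nodes.

The *coordinates* of $v=(x,y)$ for content $k$ are $|x-x_k|+1$ and $|y-y_k|+1$. In Scenario 1, let $X(v)$ be the larger coordinate and $Y(v)$ the smaller. In Scenario 2, set $X(v)=Y(v)=\sqrt n$ by convention.

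In Scenario 1, let $D(A)$ count the nodes with $XY\le A$. For $A\ge1$ it has the order of $\sum_{t\le\min(A,N+1)}\min(N+1,A/t)$. Therefore
$$D(A)=\Theta\big(A\,(1+\log\min(A,n/A))\big)\quad\text{for }1\le A\le n, \tag{1}$$
and $D(A)=n$ for $A\ge n$. In particular, $D(bA)\preceq b^2D(A)$ for $A,b\ge1$.

### B. Content Discovery Algorithm

A *scheme* stores whole contents, delivers them by multihop unicast, and does not know future requests. It is *path-wise* if every request follows a shortest path toward its server and is served, along the reverse path, by the first node holding the content. The request *misses* at each earlier node, so its hop count equals its number of misses. A path-wise scheme is *name-blind* if, given the user and the past, the path is independent of the requested content.

Our scheme gives each positive integer $t$ a *rank* for content $k$. Let $\nu(z)$ be the exponent of 2 in $z$, with $\nu(0)=\infty$.

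- In Scenario 1, content $k$ has a hash value $a_k$. These values are independent and uniform modulo a power of two that is at least $\sqrt n$. If $2^i\le t<2^{i+1}$, the rank of $t$ is $\infty$ when $t\equiv a_k\pmod{2^i}$, and $\nu(t-a_k)$ otherwise.
- In Scenario 2, the rank of $t$ is $\nu(t-1)$.

**Rank routing.** *A node forwards a request by decreasing the coordinate of lower rank. If the ranks are equal, it decreases the larger coordinate, or the horizontal one if the coordinates are equal too.*

The value 1 has infinite rank and is never decreased, so all routes are shortest paths. The ranks resemble the marks on a ruler, and requests move onto progressively sparser rows and columns. In Scenario 1, each interval $[2^i,2^{i+1})$ contains exactly one value of infinite rank. These lines keep the different contents from all collecting on the two axes.

### C. Caching Policy

Fix any $0<q\le n^{-1/2}$. Each node at which a request misses inserts the delivered content with probability $q$, independently. A full cache evicts its oldest entry (FIFO). The initial cache contents are arbitrary. We call this policy, combined with rank routing, the *rank scheme*.

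### D. Performance Indices

Long-run averages are upper limits of expected time averages, with hashes and server positions held fixed.

1. The *latency* $\Lambda$ is one plus the long-run average hop count of a request.
2. The *load* $F(v)$ is the long-run rate at which $v$ receives contents. In the rank scheme it is the rate of misses at $v$.
3. The *throughput* is $\gamma=1/(1+\max_vF(v))$.

Time division with constant spatial reuse gives every grid link a constant share of the channel. Thus $\gamma$ is, up to constants, the largest common request rate that the loads permit, capped at the channel rate. Also $\Lambda\le1+n^{-1}\sum_vF(v)\le1/\gamma$.

Our benchmark is the ring-search latency of [1] under the best division of memory:
$$H=\min\Big\{\sum_k\alpha_k\min(\sqrt n,\rho_k^{-1/2}):\ 0\le\rho_k\le1,\ \sum_k\rho_k\le C\Big\}. \tag{2}$$
Clearly $H\ge1$, and taking $\rho_k=1/K$ gives $H\le\sqrt K$.

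## IV. Theorem Statements and Proofs

**Theorem 1.**

*(a) For any server positions, every scheme has $1/\gamma\ge\Lambda\ge H/3$.*

*(b) In Scenario 1, every path-wise scheme has $1/\gamma\succeq\delta D(K)$.*

*(c) In Scenario 1, every name-blind scheme has $\Lambda\succeq\sum_k\alpha_k\min(k/C,\sqrt n)$ and $1/\gamma\succeq\delta\min(K^2,n)$.*

*Proof.* Condition on the cache contents just before a request.

(a) Let a fraction $\rho_k$ of the caches hold $k$, and put $L=\min(\sqrt n,\rho_k^{-1/2})$. Including the server, there are at most $n\rho_k+1\le2n/L^2$ copies. At most $2t^2$ nodes lie within distance $t-1$ of any one copy. The mean of one plus the distance to a copy is therefore at least $\int_0^{L/2}(1-4t^2/L^2)\,dt=L/3$. Average over $k$ and use $\sum_k\rho_k\le C$.

(b) All shortest paths from a user lie in a rectangle of $XY$ nodes. If $XY\le K/2$, their caches hold at most $m/2$ contents, so the request reaches the server with probability at least $\delta$. The server has four neighbors. For $K\ge2$ this gives $1/\gamma\ge1+\delta(D(K/2)-1)/4\succeq\delta D(K)$. For $K<2$ we have $D(K)=1$, and the claim is trivial.

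(c) Condition also on the user and its path, of length $d$. For $t\le d$, the first $t$ caches hold at most $Ct$ contents, so they all miss with probability at least $\sum_{k>Ct}\alpha_k$. Summing over $t$ shows that the conditional latency is at least $\sum_k\alpha_k\min(d+1,k/C)$. At least half the users have $d+1\ge\sqrt n/4$, which proves the latency bound.

There are $\Omega(\min(K^2,n))$ users with $d\le K/2$. Each of their requests reaches the server with probability at least $\delta$, and we conclude as in (b). ∎

From now on, $E$ denotes expectation over the hashes or server positions, unless stated otherwise.

**Theorem 2.** *In both scenarios, for all $n$, $m$, $C$, all popularities and every $0<q\le n^{-1/2}$, the rank scheme has*
$$E[\Lambda]=\Theta(H).$$

The proof uses five lemmas. The first groups the contents according to the distance $2^i$ that their requests ought to travel. The groups are used only in the analysis.

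**Lemma 1.** *Let $\lambda=H/C$. The contents can be partitioned into classes $P_i$, with $i\ge0$ and $2^i<2\sqrt K$, such that $\alpha_k\le8\lambda\,8^{-i}$ whenever $k\in P_i$ and $i\ge1$, and*
$$\sum_i|P_i|\,8^{-i}\min(2^i,\sqrt n)\le3C. \tag{3}$$

Let $r_k(v)$ be the larger of the ranks of the two coordinates of $v$. Put $j_k(v)=\min(r_k(v),\lfloor\log Y(v)\rfloor)$.

**Lemma 2.** *There is a random variable $Z\ge1$, determined by the hashes or server positions, with $\Pr(Z>2z)\le3e^{-z}$ for $z\ge4$, such that for all nodes $v$ and integers $i,j\ge0$,*
$$|\{k\in P_i:j_k(v)\ge j\}|\le Z\,(2^{-j}|P_i|+i+j+1). \tag{4}$$

A *feeder* of $v$ for content $k$ is a user whose full route to $s_k$ contains $v$. Its *depth* is its number of hops to $v$. Every feeder $w$ has $X(w)\ge X(v)$ and $Y(w)\ge Y(v)$.

**Lemma 3.** *Fix $k$ and $v$, write $X=X(v)$ and $Y=Y(v)$, and let $1\le t\le X$ be an integer.*

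*(a) If $r_k(v)<j$ for an integer $j$, all feeders have depth less than $2^{j+1}$. Hence there are $O(4^j)$ of them.*

*(b) There are $O(t\min(t,Y))$ feeders of depth at most $5t$, and $O(nY/X)$ feeders in all. A feeder $w$ of depth at most $X$ has $X(w)\le2X$ and $Y(w)<5Y$.*

*(c) For each feeder of depth at least $5t$, take the $t$ consecutive nodes of its route that end at $v$. Only $O(1)$ different sets arise, and none arises unless $r_k(v)\ge\log t$.*

Long routes into $v$ thus share a few final stretches, and one copy on a stretch stops every request that uses it. To exploit this, suppose we are given families $\mathcal S_k(v)$ of nonempty node sets, called *screens*. A feeder is *covered* if its route, up to and including $v$, contains a member of $\mathcal S_k(v)$. Let $g_k(v)$ count the uncovered feeders, and let $g'_k(v)$ count the uncovered feeders of depth at most $2X(v)$. Put
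$$W(v)=\sum_k\sum_{S\in\mathcal S_k(v)}\frac1{|S|}.$$
A request *crosses* a set if it misses at every node of the set. The next lemma contains the whole analysis of the cache dynamics.

**Lemma 4.** *Suppose all screens have at most $1/q$ nodes. Let $\Phi$ be a positive function such that, for every $v$,*
$$\sum_k\alpha_kg_k(v)\le\Phi(v),\qquad W(v)\le C/32,$$
*and $\Phi(w)\le\Phi(v)$ whenever $w$ lies in a screen of $v$. Then $F(v)\le2\Phi(v)$ for every $v$. Moreover, for every $k$ and every set $S$ with $1\le|S|\le1/q$, requests for $k$ cross $S$ at long-run rate at most*
$$\frac{16\max_{w\in S}\Phi(w)}{C|S|}. \tag{5}$$

**Lemma 5.** *Fix $v$ and a power of two $\theta\ge1$. With $X=X(v)$ and $Y=Y(v)$, put*
$$B=H\Big(\theta^3+\frac{\theta\min(\theta\sqrt K,\sqrt{XY})}{Y}\Big).$$
*There are screens for $v$, each consisting of at most $X$ feeders, such that:*

*(a) $W(v)\preceq ZC\theta^{-1/2}$;*

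*(b) $\sum_k\alpha_kg'_k(v)\preceq ZB$;*

*(c) $\sum_k\alpha_kg_k(v)\preceq ZB\,n/X^2$, and the factor $n/X^2$ can be omitted if $XY\ge4\theta^2K$.*

*Proof of Theorem 2.* The lower bound is Theorem 1(a). Write $f\preceq_Zg$ if $f\le cZ^cg$ for an absolute constant $c$. Each moment of $Z$ is bounded by a constant, so it suffices to prove $\Lambda\preceq_ZH$.

Choose a power of two $\kappa\preceq Z^2$ large enough that Lemma 5(a) gives $W(v)\le C/32$ when $\theta=\kappa$. Use these screens at every node. Their sizes are at most $\sqrt n\le1/q$.

Let $\xi(v)=n/(XY)\ge1$. By Lemma 5(c),
$$\sum_k\alpha_kg_k(v)\preceq_ZH\,\frac n{X^2}\sqrt{X/Y}\le H\xi(v).$$
Every feeder $w$ of $v$ has $\xi(w)\le\xi(v)$. Hence Lemma 4 applies with
$$\Phi(v)=cZ^cH\,\xi(v). \tag{6}$$

*Scenario 2.* Here $\xi=1$, so
$$\Lambda\le1/\gamma\preceq_ZH. \tag{7}$$

*Scenario 1.* The function $\xi$ is large near the axes and its average is unbounded, so we refine the estimate. Let $F'(v)$ be the rate of misses at $v$ caused by feeders of depth at most $2X(v)$.

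At least half the misses of a request occur in the first half of its full route. At such a node $v$, the depth is at most the remaining distance to the server, which is less than $2X(v)$. Thus
$$\Lambda\le1+\frac2n\sum_vF'(v). \tag{8}$$

Apply Lemma 5 at $v$ again, now with a power of two $\theta\in[\xi^{1/4},2\xi^{1/4})$. Part (b) bounds the misses caused by uncovered feeders. A miss caused by a covered feeder crosses one of the new screens. We bound these crossings by (5), which holds for all sets of at most $1/q$ nodes, with $\Phi$ as in (6). Since $X/Y\le\xi$, we obtain
$$F'(v)\preceq_Z H\big(\theta^3+\theta\sqrt{X/Y}\big)+H\xi\,\theta^{-1/2}\preceq H\xi^{7/8}.$$
Finally,
$$\frac1n\sum_v\xi(v)^{7/8}\le4n^{-1/8}\Big(\sum_{t=1}^{N+1}t^{-7/8}\Big)^2\le256.$$
Substituting in (8) proves the theorem. ∎

**Theorem 3.** *Under the assumptions of Theorem 2, the rank scheme satisfies the following.*

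- *In Scenario 1, $E[1/\gamma]=O(D(K))$. If $\delta$ is bounded below by a positive constant, this order is optimal among path-wise schemes.*
- *In Scenario 2, $E[1/\gamma]=\Theta(H)$. This order is optimal among all schemes.*

*Proof.* The lower bounds are in Theorem 1, and (7) settles Scenario 2. It remains to prove $\max_vF(v)\preceq_ZD(K)$ in Scenario 1.

Take $\kappa$ as above and let $A=4\kappa^2K$. Call a node *outer* if $XY\ge A$, and *inner* otherwise. At outer nodes, use the screens of Lemma 5 with $\theta=\kappa$. By part (c) and $H\le\sqrt K$, we may take $\Phi=cZ^c(\sqrt K+K/Y)$ there. Feeders of outer nodes are outer and have no larger value of $\Phi$. At inner nodes, use no screens and take $\Phi=n$. Lemma 4 gives
$$F(v)\preceq_Z\sqrt K+K/Y\le2\min(K,X)\qquad\text{for outer }v. \tag{9}$$
If outer nodes exist, then $K\le n$, so $K\preceq D(K)$ by (1). This bounds their loads.

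The load of an inner node is at most the total rate of requests that reach the inner set. Users with $XY<20A$ contribute at most $D(20A)$ to this rate.

Consider a request from any other user that reaches the inner set. Let $v$ be its last outer node, with coordinates $X\ge Y$. One hop at most halves the product of the coordinates, so $XY<2A$. By Lemma 3(b), every feeder $w$ of $v$ of depth at most $X$ has $X(w)\le2X$ and lies in the band
$$\mathcal B=\{w:A\le X(w)Y(w)<20A\}.$$
The user is outside this band, so its depth exceeds $X$. The request has therefore missed at $X$ or more such feeders. Consequently, the sum of $1/X(w)$ over its misses in $\mathcal B$ is at least $1/2$.

By (9), the total rate into the inner set is at most
$$D(20A)+2\sum_{w\in\mathcal B}\frac{F(w)}{X(w)}\preceq_ZD(20A)\preceq_ZD(K).\qquad∎$$

## V. Discussion

### A. Example 1

*1) Network Model:* All contents are equally popular. Let $\rho=C/m$, with $n^{-1/2}\le\rho\le1/2$.

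*2) Results:* In any allocation in (2), at least half the contents have $\rho_k\le2\rho$. Hence $H=\Theta(\rho^{-1/2})$. Also $\delta\ge1/2$ and $D(K)=\Theta(\rho^{-1}\log(1/\rho))$. This gives the following orders.

| Servers | Scheme | Latency | Throughput |
|---|---|---|---|
| Central | Path-wise, independent caches [1] | $\rho^{-1}$ | $\rho^2$ |
| Central | Ring search, independent caches [1] | $\rho^{-1/2}$ | $\rho$ |
| Central | Rank scheme | $\rho^{-1/2}$ | $\rho/\log(1/\rho)$ |
| Scattered | Rank scheme | $\rho^{-1/2}$ | $\rho^{1/2}$ |

By Theorem 1(c), no caching policy improves the first row while routing remains name-blind. Once paths may depend on the name, the only loss relative to ring search is a logarithm in throughput. It is forced by users near the axes, whose shortest paths lie in thin rectangles.

### B. Example 2

*1) Network Model:* There is a central server, $C=1$, and $\alpha_k\propto k^{-\sigma}$ for a fixed $\sigma\in(1,2)$. The network is sufficiently large relative to $m$. Constants in this example depend on $\sigma$.

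*2) Results:* Hölder's inequality gives $H=(\sum_k\alpha_k^{2/3})^{3/2}$. The expected latency of the rank scheme is therefore $\Theta(m^{3/2-\sigma})$ for $\sigma<3/2$, $\Theta(\log^{3/2}m)$ for $\sigma=3/2$, and $\Theta(1)$ for $\sigma>3/2$. Every name-blind scheme has latency $\Omega(m^{2-\sigma})$.

A heuristic in the style of [9], not used in the proofs, explains the exponent $2/3$. If requests find a copy within about $\rho_k^{-1/2}$ hops, copies are created at a rate proportional to $\alpha_k\rho_k^{-1/2}$. They are evicted at a rate proportional to $\rho_k$. Balance gives $\rho_k\propto\alpha_k^{2/3}$, the offline optimum of [2].

### C. Other Eviction Rules

FIFO enters the proofs through one fact: a new copy is evicted within a given time with probability at most $1/C$ times the expected number of further insertions. Uniformly random eviction has the same property, so Theorems 2 and 3 hold for it too.

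Under LRU, a new copy survives at least until the next insertion, so the proofs apply with 1 in place of $C$. This multiplies $H$ by at most $\sqrt C$ and $D(K)$ by $O(C^2)$. Both theorems therefore hold for LRU caches of bounded size.

## VI. Conclusion and Future Work

On a grid with homogeneous independent demand, well-chosen shortest paths and FIFO caches with a small admission probability attain the latency order of the best uncoded scheme. With randomly scattered servers, they also attain its throughput order.

We have not optimized the constants, and a small $q$ makes the caches adapt slowly. The optimal path-wise throughput with a central server remains open when $\delta\to0$. Large LRU caches and demand that varies across users are also outside the present results.

## Appendix

### Proof of Lemma 1

Let $\ell_k=\max(1,(\lambda/\alpha_k)^{1/3})$, and let $(\rho_k)$ attain the minimum in (2). Then
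$$\alpha_k\min(\ell_k,\sqrt n)\le\alpha_k\min(\rho_k^{-1/2},\sqrt n)+\lambda\rho_k .$$
This is clear if $\rho_k^{-1/2}\ge\ell_k$. Otherwise $\ell_k>1$, and $\lambda\rho_k>\lambda/\ell_k^2=\alpha_k\ell_k$.

Summing over $k$ gives $\sum_k\alpha_k\min(\ell_k,\sqrt n)\le2H$. Put $\phi(L)=\min(L,\sqrt n)/L^3$, a decreasing function. Since $\ell_k^{-3}\le\alpha_k/\lambda$, we obtain $\sum_k\phi(\ell_k)\le2C$.

Place $k$ in $P_i$ when $2^i$ is the least power of two that is at least $\min(\ell_k,\sqrt K)$. Then $2^i<2\sqrt K$. If $i\ge1$, then $\ell_k>2^{i-1}\ge1$, so $\alpha_k\le8\lambda\,8^{-i}$. The left side of (3) is at most $\sum_k\phi(\ell_k)+m\phi(\sqrt K)\le3C$. ∎

### Proof of Lemma 2

Only $2^j\le\sqrt n$ matters. Suppose $j_k(v)\ge j$. In Scenario 1, both coordinates of $v$ are at least $2^j$, so one of them is congruent to $a_k$ modulo $2^j$. In Scenario 2, $x_k\equiv x$ or $y_k\equiv y$ modulo $2^j$.

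For each residue modulo $2^j$, count the $k\in P_i$ for which $a_k$ has that residue. In Scenario 2, do this separately for $x_k$ and $y_k$. For a given $(i,j)$ there are at most $2^{j+1}$ counts, each binomial with mean at most $2^{1-j}|P_i|$. For every $v$, the left side of (4) is at most a sum of two of them.

A binomial variable $U$ satisfies $E[e^U]\le e^{2E[U]}$, so $\Pr(U\ge2E[U]+s)\le e^{-s}$. Take $s=z(i+j+1)$ with $z\ge4$. The probability that any count reaches its threshold is at most
$$\sum_{i,j\ge0}2^{j+1}e^{-z(i+j+1)}\le3e^{-z}.$$
Outside this event, (4) holds with $2z$ in place of $Z$. Define $Z$ as the least number at least 1 for which (4) always holds. ∎

### Proof of Lemma 3

Two facts follow from the definitions. First, a hop from $w$ preserves a coordinate of rank $r_k(w)$, so $r_k$ never decreases along a route. Second, any $2^j$ consecutive positive integers include one of rank at least $j$.

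(a) All coordinate values on a route up to $v$ have rank below $j$. Each coordinate therefore changes by less than $2^j$.

(b) Suppose first that $X<4Y$, which includes Scenario 2. The two counts follow from the trivial bounds $O(t^2)$ and $n$. In Scenario 1, moving at most $X$ hops raises the coordinates to at most $2X$ and $Y+X<5Y$, respectively. In Scenario 2 the last assertion is trivial.

Now suppose $X\ge4Y$. The dyadic interval following the one that contains $Y$ has a value $Y^*$ of infinite rank, and $Y<Y^*<4Y\le X$. Call the direction in which $v$ has coordinate $Y$ vertical. A route cannot decrease its vertical coordinate from $Y^*$ while its other coordinate exceeds $Y^*$. Before reaching $v$, that other coordinate is at least $X>Y^*$.

Every feeder therefore has vertical coordinate below $4Y$. This gives the first count and the last assertion. It also bounds the total number of feeders by $O(\sqrt n\,Y)=O(nY/X)$.

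(c) Choose $j$ with $t\le2^j<2t$. Each of the last $t$ nodes is reached after more than $4t>2^{j+1}$ hops. By (a), each has $r_k\ge j$. In particular $r_k(v)\ge\log t$, and all hops between these nodes run along rows or columns of rank at least $j$.

In each direction, the coordinates of these nodes lie in a fixed interval of $t$ consecutive values. In Scenario 2, this interval contains at most one value of rank at least $j$.

In Scenario 1, it contains at most one value of finite rank at least $j$. The two coordinates also lie in $[X,2X]$ and $[Y,5Y)$, as shown in (b). Each of these intervals meets at most four dyadic intervals, so it contains at most four values of infinite rank.

All the stretches therefore lie on $O(1)$ rows and columns. A stretch is determined by its last hop and its turns, which can occur only at the $O(1)$ intersections of these lines. ∎

### Proof of Lemma 4

In this proof, probabilities refer to the requests and admissions. The ordered cache contents form a finite Markov chain. Let $I_v(t)$ be the maximum, over all initial states, of the expected number of insertions at $v$ in time $t$. This function is nondecreasing. It is also continuous, because the total request rate is finite.

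*Step 1: crossings.* Suppose $|S|\le1/q$ and $I_w(t)\le C/2$ for all $w\in S$. We claim that, from any state,
$$\text{the expected number of crossings of $S$ for $k$ in time $t$ is at most }\frac4{q|S|}. \tag{10}$$

A crossing leaves a copy in $S$ with probability $1-(1-q)^{|S|}\ge q|S|/2$. If it does, choose a node $w\in S$ that inserted the copy. Evicting it takes $C$ further insertions at $w$. By the strong Markov property and Markov's inequality, these occur within time $t$ with probability at most $I_w(t)/C\le1/2$.

No request for $k$ crosses $S$ while the copy remains. Thus, given the past, each crossing is the last one in the interval with probability at least $q|S|/4$. The number of crossings is dominated by a geometric variable, which proves (10).

*Step 2: insertions.* Put
$$\tau_v=\frac C{4q\Phi(v)},\qquad f(t)=\max_vI_v(\min(t,\tau_v)).$$
Suppose $f(t)\le C/2$. Fix $v$ and let $t'=\min(t,\tau_v)$. Every node $w$ in a screen of $v$ has $\tau_w\ge\tau_v$. Hence $I_w(t')\le C/2$, and (10) applies to each screen of $v$ over time $t'$.

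A miss at $v$ either comes from an uncovered feeder or crosses a screen. Each miss causes an insertion with probability $q$. Therefore
$$I_v(t')\le q\Phi(v)t'+4W(v)\le\frac C4+\frac C8 .$$

We have shown that $f(t)\le C/2$ implies $f(t)\le3C/8$. Since $f$ is continuous and $f(0)=0$, it never exceeds $3C/8$. In particular, $I_v(\tau_v)\le C/2$ for every $v$.

*Step 3: rates.* From any state, the expected number of misses at $v$ in time $\tau_v$ is at most $C/(2q)=2\Phi(v)\tau_v$. Dividing time into intervals of this length gives $F(v)\le2\Phi(v)$. Applying (10) on consecutive intervals of length $\min_{w\in S}\tau_w$ gives (5). ∎

### Proof of Lemma 5

Write $J=\lfloor\log Y\rfloor$, $j_k=j_k(v)$ and $R_i=\theta2^i$. Call class $i$ *screened* if $R_i^2\le XY$. For such a class, put $t_i=\lceil\max(R_i,R_i^2/Y)\rceil$. Considering $R_i\le Y$ and $R_i>Y$ separately gives
$$R_i\le t_i\le X,\qquad R_i^2\le t_i\min(t_i,Y)\le2R_i^2. \tag{11}$$
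For $k$ in a screened class, let $\mathcal S_k(v)$ consist of the sets in Lemma 3(c) with $t=t_i$. Other contents receive no screens.

*Part (a).* A content of a screened class $i$ has $O(1)$ screens. It has none unless $j_k\ge j$, where $j=\lfloor\log\min(t_i,Y)\rfloor$. Both $i$ and $j$ are at most $\log t_i$. By (4) and (11), the class contributes to $W(v)$ at most a constant times
$$Z\Big(\frac{|P_i|}{R_i^2}+\frac{1+\log t_i}{t_i}\Big)\preceq Z\Big(\frac{|P_i|}{\theta^24^i}+(\theta2^i)^{-1/2}\Big).$$
Screened classes have $2^i\le\sqrt n$, so (3) bounds their sum of $|P_i|4^{-i}$ by $3C$. Hence $W(v)\preceq Z(C\theta^{-2}+\theta^{-1/2})\preceq ZC\theta^{-1/2}$.

*Parts (b) and (c).* For $k\in P_i$, define
$$b_k=\min(R_i^2,4^{j_k})+\mathbf 1\{j_k=J,\ R_i>Y\}\min(R_i^2,XY).$$

If the class is screened, uncovered feeders have depth below $5t_i$. Lemma 3(b) and (11) give $g_k\preceq R_i^2$. If $j_k<J$, Lemma 3(a) also gives $g_k\preceq4^{j_k}$. If $j_k=J$, then $b_k\ge R_i^2$, because either $R_i>Y$ or the power of two $R_i$ is at most $2^J$. In all cases $g_k\preceq b_k$.

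If the class is not screened, then $R_i^2>XY\ge Y^2$. When $j_k<J$, we again have $g_k\preceq4^{j_k}=b_k$. When $j_k=J$, we have $b_k\ge XY$, and Lemma 3(b) gives $g'_k\preceq XY$ and $g_k\preceq nY/X$.

Thus $g'_k\preceq b_k$ and $g_k\preceq b_k\,n/X^2$ for every content. If $XY\ge4\theta^2K$, all classes are screened and $g_k\preceq b_k$. It remains to prove $\sum_k\alpha_kb_k\preceq ZB$.

Class 0 contributes at most $2\theta^2\le2B$. For $i\ge1$, inequality (4) gives
$$\sum_{k\in P_i}\min(R_i^2,4^{j_k})\le Z\!\!\sum_{j:\,2^j\le\min(R_i,Y)}\!\!4^j\big(2^{-j}|P_i|+i+j+1\big).$$
For the second term of $b_k$, use (4) with $j=J$, noting that $J\le\log R_i$ whenever this term is present. Together these bounds give
$$\sum_{k\in P_i}b_k\preceq Z\Big[|P_i|\Big(\min(R_i,Y)+\frac{\min(R_i^2,XY)}Y\Big)+R_i^2\log(2R_i)\Big]. \tag{12}$$
Since $Y\le\sqrt{XY}\le\sqrt n$ and $2^i<2\sqrt K$,
$$\min(R_i,Y)\le\theta\min(2^i,\sqrt n),$$
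$$\min(R_i^2,XY)\le2\theta\min(2^i,\sqrt n)\min(\theta\sqrt K,\sqrt{XY}).$$

Multiply (12) by the popularity bound $8\lambda\,8^{-i}$ and sum over $i\ge1$. By (3) and $\lambda C=H$, the terms containing $|P_i|$ contribute $O(ZB)$. The other terms contribute at most a constant times
$$Z\lambda\theta^2\sum_{i\ge1}2^{-i}(1+i+\log\theta)\preceq ZH\theta^3\le ZB.\qquad∎$$
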